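# The Price of Going Below $\sqrt T$ Constraint Violation for Bounded Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Vaze (2025) showed that, in online convex optimization with adversarial constraints, a learner can lower its cumulative constraint violation (CCV) by accepting more regret. Their general result concerns bounded convex costs and constraints, but it also assumes a Lipschitz bound. We ask what the trade-off is when boundedness is the only regularity assumption, and we determine it up to universal constants. For $T\ge d^2$ rounds and a violation budget $V\ge Cd\ln T$, the minimax regret on the worst $d$-dimensional decision set is
$$\Theta\Big(\sqrt{dT\,\min\big\{d,\ \ln\big(2+\sqrt{dT}/V\big)\big\}}\Big).$$
The restriction on $V$ is necessary: some decision sets force $\Omega(d\ln T)$ violation even when all costs vanish. On the Euclidean ball, the minimax regret is $\Theta\big(\sqrt{T\min\{d,\ln(2+\sqrt T/V)\}}\big)$. Thus regret and violation begin to conflict exactly when the budget falls below the unconstrained regret rate. The price grows like the square root of a logarithm and stops at a factor of order $\sqrt d$.

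## 1 Introduction

Online convex optimization with adversarial constraints (COCO) is played for $T\ge2$ rounds on a convex body $\mathcal X\subset\mathbb R^d$, that is, a compact convex set with non-empty interior. In round $t$ the learner commits to $x_t\in\mathcal X$ and is then shown a cost $f_t$ and a constraint $g_t$. We use only the following two assumptions.

**Assumption 1 (Boundedness).** The functions $f_t,g_t:\mathcal X\to[0,1]$ are convex.

**Assumption 2 (Feasibility).** The set $\mathcal X^\star=\{x\in\mathcal X: g_t(x)=0\ \forall t\}$ is non-empty.

Performance is measured by
$$\mathrm{Regret}_T=\sup_{x^\star\in\mathcal X^\star}\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^Tg_t(x_t).$$

**Goal:** Let $R_{\mathcal X}(T,V)$ be the infimum of all $R$ such that some, possibly randomized, policy has $\mathbb E\,\mathrm{Regret}_T\le R$ and $\mathbb E\,\mathrm{CCV}_T\le V$ on every sequence satisfying Assumptions 1 and 2. It is $+\infty$ if no policy meets the budget $V$. We want to determine this function.

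### Background and Our Contribution

Sinha and Vaze (2025) reduce COCO to an expert problem by covering $\mathcal X$. Their guarantees lie on a curve $\mathrm{Regret}_T\times\mathrm{CCV}_T=\tilde O(dT)$. The Lipschitz constant enters their argument only through the discretization error. This suggests dropping it altogether, which makes the problem affine invariant. Our main result describes the resulting trade-off. Throughout, asymptotic notation hides only universal constants.

**Theorem 1.** *There is a universal constant $C$ such that, for all $d\ge2$, $T\ge d^2$ and $V\ge Cd\ln T$,*
$$\sup_{\mathcal X\subset\mathbb R^d}R_{\mathcal X}(T,V)=\Theta\Big(\sqrt{dT\min\big\{d,\ln(2+\sqrt{dT}/V)\big\}}\Big),$$
*and, for the Euclidean unit ball $\mathbb B^d$,*
$$R_{\mathbb B^d}(T,V)=\Theta\Big(\sqrt{T\min\big\{d,\ln(2+\sqrt{T}/V)\big\}}\Big).$$
*If instead $V<\frac16\lfloor d/2\rfloor\lfloor\log_{200}(2T/d)\rfloor$, then $\sup_{\mathcal X}R_{\mathcal X}(T,V)=\infty$.*

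The upper bounds (Theorems 2 and 3) use deterministic policies that read one subgradient of each function and the value $g_t(x_t)$. They hold against adaptive adversaries. The lower bounds (Theorems 4 and 5) use oblivious adversaries and allow the policy to see the whole functions.

The worst-case curve has three regimes.

1. A budget $V\ge\sqrt{dT}$ costs only a constant factor in regret.
2. Reducing the budget by a further factor $e^{K}$, with $1\le K\le d$, multiplies the regret by $\Theta(\sqrt K)$.
3. Once the regret reaches order $d\sqrt T$, the violation can be reduced to $O(d\ln T)$ at no further cost.

In particular, the best regret and the best violation cannot be attained together, up to constants, when $d$ and $T$ both grow.

| Reference | Regret | CCV | Assumptions |
|---|---|---|---|
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\ln T)$ | Lipschitz |
| Sinha and Vaze (2025) | $\tilde O(\sqrt{dT}+T^\beta)$ | $\tilde O(dT^{1-\beta})$ | Lipschitz |
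| Sarkar and Sinha (2026) | $O(\sqrt T)$ | $C_d\sqrt T$ | Lipschitz |
| Balasundaram et al. (2026a) | $O(\sqrt T)$ | $O(T^{1/3})$ | Lipschitz, $d=2$ |
| **This paper** | $\Theta\big(\sqrt{dT\min\{d,\ln(2+\sqrt{dT}/V)\}}\big)$ | $V\ge Cd\ln T$ | Bounded, worst body |
| **This paper** | $\Theta\big(\sqrt{T\min\{d,\ln(2+\sqrt T/V)\}}\big)$ | $V\ge Cd\ln T$ | Bounded, ball |

*Table 1: Guarantees for convex costs. The first four rows treat the Lipschitz constant and the diameter as fixed, $\beta\in[0,1]$, and $C_d$ depends on $d$. Lipschitz instances satisfy Assumption 1 after translation and scaling, so our upper bounds cover them too.*

**Intuition for the results:** A bounded convex function can be steep only near the boundary, and where it is steep a small step inward lowers it substantially. An unconstrained learner takes that step for free. Constraints let the adversary charge for it.

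Consider a slice of the ball of radius $r$. The adversary can play random costs that vary by a constant across the slice. Cancelling their $\sqrt T$ fluctuation by leaving the slice incurs violation of order $r^2\sqrt T$. While this exceeds $V$, the learner must absorb the regret, and the adversary can start again on a smaller slice. There are about $\ln(\sqrt T/V)$ such scales, and each uses one dimension. Dividing the horizon among $K$ scales gives regret $\sqrt{KT}$.

### 1.1 Prior work

The projection policy of Vaze and Sinha (2025) underlies the third and fourth rows of Table 1. Balasundaram et al. (2026b) prove that this policy can incur $\Omega(T^{(d-1)/(2d)})$ violation for fixed $d$. Sarkar and Sinha (2026) give a sublogarithmic CCV lower bound for no-regret policies and a polynomial one under an interval-regret requirement. Sarkar and Chakrabartty (2026) approach COCO through nested convex-body chasing. All of these works assume Lipschitz functions.

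Without constraints, continuous exponential weights has regret $O(\sqrt{dT\ln T})$ for bounded convex costs (see Bubeck, 2011). Self-concordant barriers were introduced as online regularizers by Abernethy et al. (2008). Rakhlin and Sridharan (2015, Section 6.1) observed that they give regret bounds in terms of function values rather than gradients. Lemma 1 builds on that observation.

Several other ingredients have earlier sources. Shrinking the domain to control steep functions appears in Flaxman et al. (2005). Cutting through a centroid is due to Levin (1965) and Newman (1965). Our potential is the volume of a truncated cone, in the spirit of the projective potential of Karmarkar (1984) and the mixture over learning rates of Koolen and van Erven (2015). Lee et al. (2020) also use a conic lifting, together with negative regret terms.

## 2 Preliminaries: A Bounded Regularizer and a Volume Potential

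Write $D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$. Fix a $\nu$-self-concordant barrier $F$ for $\mathcal X$ with $1\le\nu\le d$. Every convex body has one with $\nu=d$ (Lee and Yue, 2021). For the ball, $-\ln(1-\|x\|^2)$ has $\nu=1$. Let $c_0$ minimize $F$, normalize $F(c_0)=0$, and put $\|v\|_z^2=v^\top\nabla^2F(z)v$.

We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2004, Chapter 4). For $y,z\in\operatorname{int}\mathcal X$, $x\in\mathcal X$ and $\delta\in(0,1]$:

- **(B1)** $F((1-\delta)x+\delta z)\le F(z)+\nu\ln(1/\delta)$.
- **(B2)** $\{z+v:\|v\|_z\le1\}\subseteq\mathcal X$.
- **(B3)** $D_F(y,z)\ge r-\ln(1+r)$, where $r=\|y-z\|_z$.

**The regularizer.** For $c\in\operatorname{int}\mathcal X$ and $\mu\ge1$, let $\delta_k=8^{-k}/\mu$ and $x^{[k]}=(1-\delta_k)x+\delta_kc$. Define
$$\psi_{c,\mu}(x)=\sum_{k\ge1}2^{-k}\big(F(x^{[k]})-F(c)\big).$$
The series and its gradient converge locally uniformly on $\operatorname{int}\mathcal X$, so $\psi_{c,\mu}$ is convex and differentiable there. By (B1),
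$$\psi_{c,\mu}\le\nu\ln(64\mu).\tag{1}$$

**Lemma 1 (Stability).** *Let $\ell$ be affine and non-negative on $\mathcal X$, and let $z\in\operatorname{int}\mathcal X$ satisfy $\ell(z)\le2$. Put $s=1+\ell(c)/\mu$. If $A\ge16s^{1/3}$, then for all $x\in\operatorname{int}\mathcal X$,*
$$\ell(x)-\ell(z)\le A\,D_{\psi_{c,\mu}}(x,z)+32s^{1/3}/A.$$

**The potential.** Put $n=d+1$. For a convex body $S\subset\operatorname{int}\mathcal X$ and an affine function $\lambda$ that is positive on $S$, define
$$P(S,\lambda)=\{(\tau,\tau x):x\in S,\ 0\le\tau\le1/\lambda(x)\},\qquad Z(S,\lambda)=\int_S\lambda^{-n}=n\operatorname{vol}P(S,\lambda).$$
The set $P(S,\lambda)\subset\mathbb R^n$ is a convex cone cut by a halfspace. If $h$ is convex and differentiable on $\operatorname{int}\mathcal X$ and positive on $S$, put
$$Z(S,h)=\inf\{Z(S,\lambda):\lambda\text{ affine},\ 0<\lambda\le h\text{ on }S\}.$$
This quantity is non-increasing in $h$, homogeneous of degree $-n$ in $h$, and at least $\operatorname{vol}(S)(\max_Sh)^{-n}$.

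**Lemma 2 (Centre).** *There is a point $z=z(S,h)\in\operatorname{int}S$ with the following property. Let $a$ be affine with $a(x)+D_h(x,z)\ge0$ on $S$. Then $h+a>0$ on $S$ and $Z(S,h+a)\le Z(S,h)$. If a convex body $S'$ is the intersection of $S$ with a closed halfspace not containing $z$, then*
$$Z(S',h+a)\le(1-1/e)\,Z(S,h).$$

Both lemmas are proved in the Appendix.

**The cutting rule.** Let $\varepsilon=1/T$. Both policies maintain a body $S$, initially $S_1=(1-\varepsilon)\mathcal X+\varepsilon c_0$, and compute a centre $z_t\in S$. After playing $x_t\in\operatorname{int}\mathcal X$, they take any subgradients at $x_t$ and form
$$\ell_t(x)=1-\langle\nabla f_t(x_t),x-x_t\rangle,\qquad \hat g_t(x)=g_t(x_t)+\langle\nabla g_t(x_t),x-x_t\rangle.$$
Assumption 1 gives, on $\mathcal X$,
$$\ell_t\ge0,\qquad \ell_t(x_t)=1,\qquad f_t(x_t)-f_t(x)\le\ell_t(x)-1,\qquad \hat g_t\le g_t\le1.\tag{2}$$
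If $\hat g_t(z_t)>2\varepsilon$, the policy makes a *cut*, replacing $S$ by $S\cap\{\hat g_t\le2\varepsilon\}$. Otherwise $S$ is unchanged.

For $x^\star\in\mathcal X^\star$, let $S^\star=(1-2\varepsilon)x^\star+\varepsilon\mathcal X+\varepsilon c_0\subseteq S_1$. By convexity, $g_t\le2\varepsilon$ on $S^\star$, so no cut removes a point of $S^\star$. At all times,
$$S^\star\subseteq S,\qquad \operatorname{vol}S\ge T^{-d}\operatorname{vol}\mathcal X,\qquad f_t\le f_t(x^\star)+2\varepsilon\ \text{ on }S^\star.\tag{3}$$

## 3 Trading Regret for Violation

### 3.1 An Online Policy for a Given Violation Budget

The policy spends its budget on a fixed small step from the centre toward $c_0$. What this step gains on a steep cost cancels the steepness term in Lemma 1.

> **Algorithm 1** (budget $V$)
>
> **Parameters:** $\rho=2+\sqrt{\nu T}/V$, $\ \mu=\rho^2$, $\ A=64\max\{1,\sqrt{T/(\nu\ln\rho)}\}$, $\ \delta=32/(\mu A)$.
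>
> **Initialization:** $S\gets S_1$, $\ h\gets1+A\psi_{c_0,\mu}$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $z_t=z(S,h)$ and play $x_t=(1-\delta)z_t+\delta c_0$.
> 2. Update $h\gets h+96/A-(\ell_t-1)$.
> 3. Apply the cutting rule.

**Theorem 2.** *There is a universal constant $C_1$ such that, for $V\ge C_1d\ln T$, Algorithm 1 achieves*
$$\mathrm{Regret}_T=O\Big(\sqrt{\nu T\ln(2+\sqrt{\nu T}/V)}\Big),\qquad\mathrm{CCV}_T\le V.$$

### 3.2 Proof of Theorem 2

Write $\psi=\psi_{c_0,\mu}$. Since $c_0$ minimizes $F$, initially $h\ge1$. All updates are affine, so $D_h=AD_\psi$ throughout.

We have $\delta\le1/2$ and $1=(1-\delta)\ell_t(z_t)+\delta\ell_t(c_0)$. Hence $\ell_t(z_t)\le2$ and
$$s:=1+\ell_t(c_0)/\mu\le1+A/32\le(A/16)^3.$$
Lemma 1 therefore applies. Using $32s^{1/3}/A\le32s/A=32/A+\delta\ell_t(c_0)$, we get
$$\begin{aligned}\ell_t(x)-1&=\ell_t(x)-\ell_t(z_t)+\delta\ell_t(z_t)-\delta\ell_t(c_0)\\&\le D_h(x,z_t)+32/A+2\delta\\&\le D_h(x,z_t)+96/A.\end{aligned}$$
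So every update satisfies the hypothesis of Lemma 2. By induction, $h$ stays positive on $S$, the potential $Z(S,h)$ never increases, and each cut multiplies it by at most $1-1/e$.

**1. Bounding the CCV:** The claim is trivial if $V\ge T$. Otherwise, taking $C_1\ge2$, we have $\nu\le d\le T$ and $V\ge1$. By (1) and $\ell_t\ge0$,
$$h\le1+A\nu\ln(64\mu)+3T=T^{O(1)}.$$
The potential starts at no more than $\operatorname{vol}\mathcal X$. By (3), it stays above $T^{-O(d)}\operatorname{vol}\mathcal X$. Hence there are $O(d\ln T)$ cuts.

In a round without a cut,
$$g_t(x_t)=(1-\delta)\hat g_t(z_t)+\delta\hat g_t(c_0)\le2\varepsilon+\delta.$$
Since $\sqrt{\nu T}\le\rho V$, we also have $T\delta\le\sqrt{\nu T\ln\rho}/(2\rho^2)\le V/2$. Thus $\mathrm{CCV}_T\le O(d\ln T)+2+V/2\le V$ for large enough $C_1$.

**2. Bounding the Regret:** Fix $x^\star\in\mathcal X^\star$ and $x\in S^\star$. The final $h$ is positive at $x$, so (1), (2) and (3) give
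$$\sum_t\big(f_t(x_t)-f_t(x^\star)\big)\le2+\sum_t(\ell_t(x)-1)\le3+A\nu\ln(64\mu)+96T/A.$$
If $\nu\ln\rho\le T$, this is $O(\sqrt{\nu T\ln\rho})$. Otherwise the trivial bound $T$ suffices. $\square$

## 4 The Price Stops at a Factor $\sqrt d$

### 4.1 An Online Policy with a Moving Anchor

The factor $\ln\mu$ in (1) pays for all scales between the anchor $c_0$ and the region where the learner is confined. We now take $\mu=1$ and move the anchor when the accumulated steepness becomes large. Each move will reduce the potential by a power of $T$, so there can be only $O(d)$ moves.

**Theorem 3.** *There is a deterministic policy with $\mathrm{Regret}_T=O(\sqrt{\nu dT})$ and $\mathrm{CCV}_T=O(d\ln T)$.*

Call Algorithm 1 with $V=C_1d\ln T$ the *fallback*. Its regret is $O(\sqrt{\nu T\ln T})$. Its guarantees also hold on shorter sequences, by padding with zero functions. The fallback already proves Theorem 3 if $d\ge(\ln T)/100$ or if $T$ is bounded.

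Assume from now on that $d<(\ln T)/100$ and that $T$ exceeds a large universal constant. With $A=\sqrt{T/(\nu d)}$, we then have
$$A\ge16(2T+2)^{1/3},\qquad 32T^{3/4}/A+2\le T^{1/3},\qquad 2^{n+1}n\le T^{0.05}.\tag{4}$$
Moreover, each of $4A\nu\ln T$, $\ 64T/A+T^{1/3}$ and the fallback's regret bound is at most $T^{0.6}$.

> **Algorithm 2**
>
> **Initialization:** $S\gets S_1$, and $H\gets1$ (an affine function).
>
> **While** rounds remain, run the following epoch:
> 1. If $\min_SH\ge T^{0.6}$, start the fallback afresh on $\mathcal X$ and use it for all remaining rounds.
> 2. Otherwise choose $c\in\arg\min_S(H/4+AF)$. Set $Y\gets0$ (an affine function) and $B\gets0$.
> 3. While $Y(c)<T^{3/4}$ and rounds remain:
>    - Play $x_t=z_t=z(S,h)$, where $h=H/2+A\psi_{c,1}+B-Y$.
>    - Let $\theta_t$ be the largest $\theta\le1$ with $\theta(\ell_t(c)-1)\le2T$. Put $\tilde\ell_t=1+\theta_t(\ell_t-1)$ and $b_t=32(1+\tilde\ell_t(c))^{1/3}/A$.
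>    - Update $Y\gets Y+\tilde\ell_t-1$ and $B\gets B+b_t$. Apply the cutting rule.
> 4. Update $H\gets H+A\nu\ln64+B-Y$.

### 4.2 Proof of Theorem 3

Consider an epoch that does not invoke the fallback. Let $(S,H)$ be its initial state and $(S',H')$ its final state. Assume inductively that $H>0$ on $S$.

**1. The potential during an epoch:** For $x\in S$ we have $x^{[k]}\in S$. The choice of $c$ gives
$$A\big(F(x^{[k]})-F(c)\big)\ge\tfrac14(1-\delta_k)\big(H(c)-H(x)\big)\ge-\tfrac14H(x).$$
So $h\ge H/4$ on $S$ at the start of the epoch.

Each $\tilde\ell_t$ is non-negative on $\mathcal X$, equals $1$ at $z_t$, and is at most $2T+1$ at $c$. By (4) and Lemma 1, $\tilde\ell_t(x)-1\le D_h(x,z_t)+b_t$. Thus Lemma 2 applies in every round.

Let $h'$ be the final value of $h$ before step 4, and put $L=H'-H/2$. By (1),
$$H'\ge L\ge h'>0\quad\text{on }S'.\tag{5}$$
This maintains the induction. If the epoch makes $N$ cuts, it also gives
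$$Z(S',H')\le Z(S',h')\le4^n(1-1/e)^NZ(S,H).\tag{6}$$

Next, $b_t\le2$ and $b_t\le32\big(2+(\tilde\ell_t(c)-1)\big)/A$. Before the last round of the epoch, $Y(c)<T^{3/4}$. An epoch of $m$ rounds therefore ends with
$$B\le32(2m+T^{3/4})/A+2\le64m/A+T^{1/3}.\tag{7}$$

**2. Bounding the number of epochs:** Suppose the epoch ends with $Y(c)\ge T^{3/4}$. By (B1), $0\le F\le\nu\ln T$ on $S_1$. The choice of $c$ therefore gives
$$H(c)\le\min_SH+4A\nu\ln T\le2T^{0.6}.$$
Together with (7), this yields
$$L(c)=H(c)/2+A\nu\ln64+B-Y(c)\le3T^{0.6}-T^{3/4}\le-T^{3/4}/2.$$

Extend $L$ to the linear functional $\hat L(\tau,\tau x)=\tau L(x)$ on $\mathbb R^n$. By (5), we have $H'\ge H/2$ and $0<L\le H'$ on $S'$. Hence
$$P(S',H')\subseteq2P(S,H)\cap\{0\le\hat L\le1\}.$$
The body $2P(S,H)$ contains $0$ and $\frac2{H(c)}(1,c)$. So the range of $\hat L$ on it has length $w\ge T^{0.15}/2$.

For any convex body in $\mathbb R^n$ on which $\hat L$ has a range of length $w$, the slab $\{0\le\hat L\le1\}$ holds at most a fraction $n/w$ of the volume. Indeed, the body contains the two cones joining any level section to a minimizer and a maximizer of $\hat L$. Each section thus has area at most $n$ times the volume divided by the width. It follows from (4) that
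$$Z(S',H')\le2^{n+1}n\,T^{-0.15}Z(S,H)\le T^{-0.1}Z(S,H).\tag{8}$$

At all times, $H\le1+TA\nu\ln64+3T\le T^2$. By (3), the potential $Z(S,H)$ stays above $T^{-3n}\operatorname{vol}\mathcal X$. It starts at no more than $\operatorname{vol}\mathcal X$, so (8) can occur at most $30n$ times. The number $J$ of epochs that reach step 2 is therefore at most $30n+1$.

**3. Bounding the CCV:** Multiplying (6) over the epochs shows that the total number of cuts is $O(nJ+n\ln T)=O(d\ln T)$. A round without a cut has $g_t(x_t)=\hat g_t(z_t)\le2\varepsilon$. The fallback adds at most $C_1d\ln T$.

**4. Bounding the Regret:** Fix $x^\star\in\mathcal X^\star$ and $x\in S^\star$. If $\theta_t=1$, then $f_t(x_t)-f_t(x)\le\tilde\ell_t(x)-1$ by (2). If $\theta_t<1$, the same bound holds after adding $2$ to its right side. Such a round ends its epoch, because it adds $2T$ to $Y(c)\ge-T$.

Summing step 4 over the epochs and using (7), the regret against $x$ outside the fallback is at most
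$$1+J\big(A\nu\ln64+T^{1/3}+2\big)+64T/A-H_{\rm final}(x)=O(\sqrt{\nu dT})-H_{\rm final}(x).$$
We always have $H_{\rm final}(x)>0$. If the fallback is invoked, then $H_{\rm final}(x)\ge T^{0.6}$, which covers the fallback's entire regret against $x^\star$. Passing from $x$ to $x^\star$ on the earlier rounds adds at most $2$, by (3). $\square$

## 5 Matching Lower Bounds

The sequences in this section are drawn at random before play begins. Guarantees that hold for each fixed sequence also hold on average. Unused rounds have $f_t=g_t=0$, and $x(i)$ denotes the $i$th coordinate of $x$.

**Theorem 4.** *Let $d\ge2$, $T\ge d^2$ and $V>0$. Then*
$$R_{\mathbb B^d}(T,V)=\Omega\Big(\sqrt{T\min\{d,\ln(2+\sqrt T/V)\}}\Big).$$
*Moreover, there is a polytope $\mathcal X\subset\mathbb R^d$, depending only on $d$, with*
$$R_{\mathcal X}(T,V)=\Omega\Big(\sqrt{dT\min\{d,\ln(2+\sqrt{dT}/V)\}}\Big).$$

### 5.1 Proof of Theorem 4

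**A single round:** Suppose that affine functions $u,\Delta$ and a number $M>0$ satisfy
$$|u|\le1+M\Delta\quad\text{and}\quad\Delta\le1\qquad\text{on }\mathcal X.\tag{9}$$
For a sign $\xi$, put
$$f^\xi=\tfrac12(1-\xi u-M\Delta)^+,\qquad g=\Delta^+.$$
By (9), both are convex functions into $[0,1]$. If $\xi$ is uniform, then $\mathbb Ef^\xi(x)+\frac M2g(x)\ge\frac12$ for every $x$. Wherever $\Delta=0$, we have $g=0$ and $f^\xi=\frac12(1-\xi u)$.

We use this pair in each active round, with a fresh uniform sign $\xi_t$ and with $(u_t,\Delta_t,M_t)$ determined by earlier randomness. Suppose that $M_t\le\bar M$ and that a point $x^\star$, chosen in hindsight, has $\Delta_t(x^\star)=0$ for all $t$. Then $x^\star$ is feasible and
$$\mathbb E\,\mathrm{Regret}_T+\frac{\bar M}2\,\mathbb E\,\mathrm{CCV}_T\ge\frac12\,\mathbb E\sum_t\xi_tu_t(x^\star).\tag{10}$$
We also use that a sum $W$ of $m$ independent uniform signs has $\mathbb E|W|\ge\sqrt{m/2}$ (Szarek, 1976).

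**1. The ball:** Take $K\le d$ blocks of $m=\lfloor T/K\rfloor$ rounds. Let $\sigma_k\in\{\pm1\}$ be the sign of the sum of the $\xi_t$ in block $k$, breaking ties arbitrarily. Put $x^\star=\sum_{k\le K}\sigma_k2^{-k/2}e_k\in\mathbb B^d$.

In block $k$, let $y=\sum_{j<k}\sigma_j2^{-j/2}e_j$ and $r^2=1-\|y\|^2=2^{1-k}$. Use
$$u(x)=x(k)/r,\qquad\Delta(x)=\tfrac12\langle y,y-x\rangle,\qquad M=2^k.$$
On the ball, $\Delta\le1$ and $x(k)^2\le\|x-y\|^2\le r^2+4\Delta(x)$. Therefore $|u|\le(1+u^2)/2\le1+M\Delta$, which is (9).

We have $\Delta(x^\star)=0$ and $u(x^\star)=\sigma_k/\sqrt2$. By (10), any policy with guarantees $(R,V)$ satisfies
$$R+2^{K-1}V\ge K\sqrt m/4\ge\sqrt{KT}/6.$$
For $K=1$ all constraints vanish, so the term in $V$ can be dropped.

Choose the largest $K\in\{1,\dots,d\}$ with $2^{K-1}V\le\sqrt T/12$, or $K=1$ if there is none. Then $R\ge\sqrt{KT}/12$, and $K=\Theta(\min\{d,\ln(2+\sqrt T/V)\})$.

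**2. The polytope:** To gain another factor $\sqrt d$, each block must use $\Omega(d)$ coordinates while giving up only one dimension. We arrange this by lifting a multiscale code so that the points with a common prefix form a face.

Let $p=\lfloor d/2\rfloor$. Let $\mathcal C\subseteq\{\pm1\}^p$ be a maximal set with pairwise Hamming distances greater than $p/4$. By maximality, every sign vector is within distance $p/4$ of $\mathcal C$. For $\sigma=(\sigma^1,\dots,\sigma^p)\in\mathcal C^p$, define
$$y_k=\sum_{j\le k}10^{-j}\sigma^j,\qquad y=y_p,\qquad w_k=\|y\|^2-\|y-y_k\|^2,\qquad v(\sigma)=(y,w_1,\dots,w_p).$$
Let $\mathcal X$ be the convex hull of the points $v(\sigma)\in\mathbb R^{2p}$. To obtain a body in $\mathbb R^d$, work in its affine hull and take the product with a cube whose coordinates are ignored.

The adversary uses $K\le p$ blocks and fixes the $k$th codeword of a sequence $\sigma_\star$ at the end of block $k$. Codewords beyond the $K$th are fixed in advance. The comparator is $x^\star=v(\sigma_\star)$.

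In block $k$, the prefix $\bar y=\sum_{j<k}10^{-j}\sigma_\star^j$ is known. For each $i\le p$, the adversary plays $m=\lfloor T/(pK)\rfloor\ge1$ rounds with
$$u=\frac{10^k}2\big(y(i)-\bar y(i)\big),\qquad\Delta=\frac{w_{k-1}-2\langle\bar y,y\rangle+\|\bar y\|^2}p,\qquad M=1000^k,$$
where $w_0=0$. These functions are affine in $(y,w)$, so it suffices to check (9) at the points $v(\sigma)$. There,
$$p\Delta=\|y-\bar y\|^2-\|y-y_{k-1}\|^2\le p\qquad\text{and}\qquad|u|\le10^k.$$
If $\sigma$ agrees with $\sigma_\star$ before index $k$, then $\Delta=0$ and $|u|\le5/9$. Otherwise, let $j<k$ be the first index at which they differ. Distinct codewords are at Euclidean distance greater than $\sqrt p$, so
$$\|y-\bar y\|\ge\tfrac79\,10^{-j}\sqrt p,\qquad\|y-y_{k-1}\|\le\tfrac19\,10^{-(k-1)}\sqrt p.$$
Hence $\Delta\ge100^{-k}$ and $|u|\le M\Delta$. This proves (9), and also that $\Delta(x^\star)=0$.

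Let $W_i$ be the sum of the signs used with coordinate $i$ in block $k$. Form the sign vector of $(W_i)_i$, breaking ties by fair coins. As a function of this sign vector alone, choose $\sigma_\star^k\in\mathcal C$ within Hamming distance $p/4$ of it. The magnitudes $|W_i|$ are independent of the sign vector, so
$$\mathbb E\sum_i\sigma_\star^k(i)W_i\ge\frac p2\sqrt{m/2}.$$
The value $u(x^\star)$ is $\sigma_\star^k(i)/2$ plus a term that depends only on later codewords. That term is independent of $W_i$, which has mean zero. Thus (10) gives
$$R+\frac{1000^K}2V\ge\frac{Kp}8\sqrt{m/2}\ge\frac{\sqrt{pKT}}{16}.$$
Again the term in $V$ can be dropped when $K=1$.

Choose the largest $K\in\{1,\dots,p\}$ with $1000^KV\le\sqrt{pT}/16$, or $K=1$ if there is none. Then $R\ge\sqrt{pKT}/32$, and $K=\Theta(\min\{d,\ln(2+\sqrt{dT}/V)\})$. $\square$

### 5.2 The Smallest Attainable Violation

**Theorem 5.** *Let $\mathcal X$ be a product of $p$ unit discs, and let $T\ge p\cdot200^K$ for an integer $K\ge1$. For every policy there is a sequence satisfying Assumptions 1 and 2, with zero costs, on which $\mathbb E\,\mathrm{CCV}_T\ge pK/6$.*

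*Proof.* Treat the discs one after another. Each receives $K$ stages of $m=2\cdot100^K$ rounds, which is possible since $Km\le200^K$.

Fix a disc and put $q_\theta(x)=1-\langle(\cos\theta,\sin\theta),x\rangle\in[0,2]$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Let $x^\star$ be the boundary point at angle $\sum_j\sigma_j10^{-j}$. In stage $k$, put $\alpha=10^{-k}$ and $\phi=\sum_{j<k}\sigma_j10^{-j}$, and define
$$g^\circ=\frac12\Big(q_\phi-\frac{2\alpha^2}3\Big)^+,\qquad g^\sigma=\Big(1-\frac{3\,q_{\phi-\sigma\alpha}}{5\alpha^2}\Big)^+\quad(\sigma=\pm1).$$
These are convex functions into $[0,1]$. The angle of $x^\star$ is within $10\alpha/9$ of $\phi$, and its distance from $\phi-\sigma_k\alpha$ lies in $[17\alpha/9,19\alpha/9]$. The bounds $\theta^2/2-\theta^4/24\le1-\cos\theta\le\theta^2/2$ then give $g^\circ(x^\star)=g^{\sigma_k}(x^\star)=0$.

In each round of the stage, show $g^{\sigma_k}$ with probability $1/m$ and $g^\circ$ otherwise. Once $g^{\sigma_k}$ has appeared, show the zero function for the rest of the stage. We have
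$$\tfrac12(q_{\phi+\alpha}+q_{\phi-\alpha})=1-\cos\alpha+q_\phi\cos\alpha\le\tfrac76\alpha^2+2g^\circ.$$
So the average of $g^{+1}$ and $g^{-1}$ is at least $\frac3{10}-\frac{6}{5\alpha^2}g^\circ$.

Until $g^{\sigma_k}$ appears, $\sigma_k$ is independent of the learner's information. The conditional expected violation in such a round is at least
$$\Big(1-\frac1m\Big)g^\circ(x_t)+\frac1m\Big(\frac3{10}-\frac{6\,g^\circ(x_t)}{5\alpha^2}\Big)\ge\frac3{10m}.$$
The expected number of these rounds is $m(1-(1-1/m)^m)\ge m(1-1/e)$. Each of the $pK$ stages therefore contributes more than $1/6$. $\square$

**Proof of Theorem 1.** For the upper bounds, use the better of Theorems 2 and 3, with $\nu=d$ in general and $\nu=1$ on the ball. Theorem 4 gives the matching lower bounds. For the last assertion, apply Theorem 5 with $p=\lfloor d/2\rfloor$ and $K=\lfloor\log_{200}(2T/d)\rfloor$, adding an ignored interval factor when $d$ is odd. $\square$

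**Remark.** The Lipschitz constants of the hard instances grow exponentially in $K$. These lower bounds do not establish the same trade-off for a fixed Lipschitz constant.

## 6 Conclusion

For bounded convex costs and constraints, we determined the worst-case trade-off between regret and violation up to universal constants, including its dependence on the dimension. Two questions remain. Our policies use exact centres $z(S,h)$, and we have not analysed an efficient approximate implementation. On the ball, Theorem 5 applied to two coordinates forces only $\Omega(\ln T)$ violation, so the curve for budgets between $\ln T$ and $d\ln T$ is not settled there.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $k\ge1$ be the smallest integer with $8^k\ge s$. Then $2^k\le2s^{1/3}$ and $\ell(z^{[k]})\le2+\delta_k\ell(c)\le3$. Put $r=\|x^{[k]}-z^{[k]}\|_{z^{[k]}}$.

By (B2), $\ell$ is non-negative on the unit ball of the local norm around $z^{[k]}$. Its slope in that norm is therefore at most $\ell(z^{[k]})\le3$. This gives $(1-\delta_k)(\ell(x)-\ell(z))\le3r$. Since $\delta_k\le1/8$, we obtain $\ell(x)-\ell(z)\le4r$.

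By (B3),
$$D_{\psi_{c,\mu}}(x,z)=\sum_{j\ge1}2^{-j}D_F(x^{[j]},z^{[j]})\ge2^{-k}\big(r-\ln(1+r)\big).$$
Let $\gamma=4\cdot2^k/A\le1/2$. Then
$$\sup_{r\ge0}\big(\gamma r-r+\ln(1+r)\big)=-\gamma-\ln(1-\gamma)\le\gamma^2.$$
Consequently,
$$\ell(x)-\ell(z)-AD_{\psi_{c,\mu}}(x,z)\le A2^{-k}\gamma^2=16\cdot2^k/A\le32s^{1/3}/A.\qquad\square$$

### 7.2 Proof of Lemma 2

The affine functions with $0\le\lambda\le h$ on $S$ form a compact set. By Fatou's lemma, $\lambda\mapsto\int_S\lambda^{-n}$ is lower semicontinuous on this set. It is finite at a small positive constant.

Suppose that $\lambda(x_0)=0$ for some $x_0\in S$. Integrating over $x_0+r(S-x_0)$ gives
$$\int_S\lambda^{-n}\ge r^d\operatorname{vol}(S)\,\big(r\max_Sh\big)^{-d-1}\longrightarrow\infty\qquad(r\to0).$$
So the infimum defining $Z(S,h)$ is attained at some $\lambda$ that is positive on $S$. Define
$$z=\frac{\int_Sx\,\lambda(x)^{-n-1}\,dx}{\int_S\lambda(x)^{-n-1}\,dx}\in\operatorname{int}S.$$

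Let $\lambda'$ be the tangent of $h$ at $z$. For small $\theta>0$, the function $\lambda+\theta(\lambda'-\lambda)$ is positive and at most $h$ on $S$. Optimality of $\lambda$ gives
$$0\ge\int_S(\lambda'-\lambda)\lambda^{-n-1}=\big(h(z)-\lambda(z)\big)\int_S\lambda^{-n-1}.$$
Thus $\lambda$ touches $h$ from below at the interior point $z$. Hence $\lambda=\lambda'$ and $h=\lambda+D_h(\cdot,z)$. The hypothesis on $a$ now says that $h+a\ge\lambda$ on $S$, which proves the first two claims.

Integrating in $\tau$ shows that the centroid of $P(S,\lambda)$ is a positive multiple of $(1,z)$. A closed halfspace of $\mathbb R^d$ that excludes $z$ lifts to a closed halfspace of $\mathbb R^n$ that excludes this centroid. By Grünbaum (1960), every halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Therefore
$$Z(S',h+a)\le Z(S',\lambda)\le(1-1/e)\,Z(S,\lambda)=(1-1/e)\,Z(S,h).\qquad\square$$
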